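# PSPACE-completeness of the convex lower bound hierarchies for multistage stochastic integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romeijnders and van der Laan introduced two hierarchies of convex lower bounds for multistage stochastic mixed-integer programs, based on affine parametric cuts and on scaled cuts. At level $r$, the cuts may depend on the last $r$ decisions. We ask whether these bounds are easier to compute than the optimal value. We study bounded integer variables and an explicitly given scenario tree, so that the program itself is in NP. Both hierarchies are computable in polynomial time if the number of variables per node, their range, and the level are all bounded. If any one of the three is unrestricted, they are PSPACE-complete, even with the other two bounded by suitable constants. In particular, the bound given by nested Lagrangian cuts is PSPACE-complete for deterministic problems with a single state variable of exponential range. The top level is PSPACE-complete on a class of programs that dynamic programming solves with a linear number of arithmetic operations. These results require an unbounded number of stages. For two stages, we show that deciding whether $k$ rounds of the scaled cut closure improve a trivial lower bound is PSPACE-complete for unary $k$ and EXPTIME-complete for binary $k$.

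## 1 Introduction

We study multistage stochastic integer programs on a scenario tree with node set $\mathcal N$, root $1$, and $T$ stages. Node $n$ has parent $a(n)$, children $C(n)$, and probability $p_n>0$, and $q_{nm}=p_m/p_n$ for $m\in C(n)$. The decision $x_n$ lies in the set $X_n$ of integer points of a box. For $n\neq1$, it must belong to

$$\mathcal X_n(x_{a(n)})=\{x_n\in X_n:\ T_nx_{a(n)}+W_nx_n=h_n\}.$$

The expected cost-to-go functions vanish at the leaves and satisfy

$$Q_n(x_n)=\sum_{m\in C(n)}q_{nm}\min_{x_m\in\mathcal X_m(x_n)}\big\{c_m^\top x_m+Q_m(x_m)\big\}. \tag{1}$$

The optimal value is $\eta^*=\min_{x_1\in X_1}\{c_1^\top x_1+Q_1(x_1)\}$.

Benders decomposition replaces the non-convex functions $Q_n$ by convex polyhedral lower bounds. Lagrangian cuts give the convex envelope of each value function to which they are applied [7]. They are exact for binary state variables [22], but in general they leave a gap. One can close this gap with non-convex cuts [4, 8, 21] or with the scaled cuts of van der Laan and Romeijnders [20].

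Romeijnders and van der Laan [18] observed that a convex lower bound for $Q_n$ can improve when it may depend on earlier decisions, although $Q_n$ does not depend on them. Remembering the last $r$ decisions gives a bound $\bar\eta^r$ from affine parametric cuts and a stronger bound $\hat\eta^r$ from scaled cuts. The lowest of these, $\bar\eta^1$, is the bound of nested Benders decomposition with all Lagrangian cuts. In [18], the choice of $r$ is presented as a trade-off between strength and tractability.

In this paper we ask *whether these relaxations are easier than the program that they relax*. With the tree given explicitly, deciding whether $\eta^*\le\alpha$ is in NP. The same holds for classical Lagrangian duals, such as that of dual decomposition [5], since a short list of convex combinations of integer points is a certificate. The hierarchies, however, convexify once per stage. A convex envelope is the value of a lottery with a prescribed mean, and later lotteries can react to the outcomes of earlier ones. The relaxation of a deterministic program can therefore simulate a stochastic program with exponentially many scenarios.

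We measure an instance by its *dimension* $d$, the largest number of variables at a node, and its *range* $R$, the largest absolute value that a variable can take. Our contributions are the following.

- We show that both hierarchies are in PSPACE, and in NP for bounded $T$. They are computable in polynomial time if $d$, $R$, and $r$ are bounded.
- For unrestricted $R$, every fixed level is PSPACE-complete with one scenario, one state variable, and $d\le16$.
- For unrestricted $d$ and bounded $R$, it is PSPACE-hard to distinguish instances with $\bar\eta^1=\eta^*=1$ from instances with $\hat\eta^{T-1}=0$ and $\eta^*=1$.
- For bounded $d$ and $R$, the top level $r=T-1$ is PSPACE-complete. The proof shows that a convex envelope can retrieve any of polynomially many facts about the past, although only a bounded number of bits passes between consecutive stages.
- With two stages and two scenarios, deciding whether $k$ rounds of the scaled cut closure raise the lower bound above zero is PSPACE-complete for unary $k$ and EXPTIME-complete for binary $k$.

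Our results differ from earlier hardness results in where the difficulty comes from. PSPACE-hardness in multistage optimization usually rests on exponentially many implicitly described realizations, as in [10, 17] and, for robust problems, [15]. Here every scenario is listed in the input, and the difficulty is created by the relaxation. Hard relaxations of integer programs are also known. Examples are the surrogate and group relaxations [9] and the Chvátal closure [12], but those results are at the level of NP. Closest in spirit are the results that predicting the simplex method is PSPACE-complete [14] and that predicting value iteration is EXPTIME-complete [3]. We know of no earlier complexity classification of the bounds of [18, 20], or of the nested Lagrangian bound.

Several of our tools are classical. Iterated convexification is described by martingales in [2], squares are added to make a discrete objective convex in [16], and lifting to a paraboloid is standard in computational geometry [11].

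Section 2 recalls the hierarchies and gives upper bounds on their complexity. Section 3 treats one state variable, Section 4 treats bounded ranges, and Section 5 treats the iterated scaled cut closure. Section 6 concludes. The proofs are collected in the Appendix.

### 1.1 Notation and assumptions

For a function $f$ on a finite set $S$, we write $\operatorname{co}(f)$ for the supremum of its affine minorants. We write $x^+=\max\{x,0\}$, and $\mathbf e_i$ for a unit vector. We assume the following.

(i) All variables are integer and bounded. The data are rational and encoded in binary.

(ii) The input lists every node of the tree, and all leaves are in stage $T$.

(iii) Recourse is relatively complete: $\mathcal X_n(x_{a(n)})\ne\emptyset$ for all $n\ne1$ and $x_{a(n)}\in X_{a(n)}$.

Our hardness results carry over to mixed-integer programs, which contain this class. Our upper bounds use (i).

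We freely use inequalities with integer data and convert them to equations by bounded integer slack variables. A slack variable of node $n$ is an affine function of $(x_{a(n)},x_n)$ and occurs at no other node, so it does not change the envelopes below. We count slack variables in $d$ and $R$ and otherwise ignore them.

## 2 Preliminaries

### 2.1 The two hierarchies

A *window* at node $n$ lists the decisions at the last $r$ nodes of the path from the root to $n$, or at all of them if the path is shorter. Each decision lies in its box, and the constraints between consecutive decisions in the window hold. Let $S_n^r$ be the set of windows. A window that starts at the root is a *history*.

For $m\in C(n)$, let $w\oplus x_m$ be the window obtained by appending $x_m$ to $w\in S_n^r$ and dropping the oldest decision if necessary. Define

$$(B_mf)(w)=\min_{x_m\in\mathcal X_m(x_n)}\big\{c_m^\top x_m+f(w\oplus x_m)\big\}.$$

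**Definition 1.** *For $r=1,\dots,T-1$, let $\bar Q_n^r=\bar\varphi_n^r=0$ at the leaves. At the other nodes, let*

$$\bar Q_n^r=\sum_{m\in C(n)}q_{nm}\operatorname{co}\big(B_m\bar Q_m^r\big),\qquad \bar\varphi_n^r=\operatorname{co}\Big(\sum_{m\in C(n)}q_{nm}B_m\bar\varphi_m^r\Big), \tag{2}$$

*with envelopes taken over $S_n^r$. The bounds $\bar\eta^r$ and $\hat\eta^r$ are the minima over $X_1$ of $c_1^\top x_1+\bar Q_1^r(x_1)$ and $c_1^\top x_1+\bar\varphi_1^r(x_1)$, respectively.*

The first recursion is Definition 10 of [18], since projection commutes with taking convex hulls. The second is the description of the limiting scaled cut bounds in equation (36) of [18]. By Theorems 9 and 12 of that paper, both bounds are non-decreasing in $r$, and on histories

$$\bar Q_n^r\le\bar\varphi_n^r\le Q_n,\qquad\text{so that}\qquad\bar\eta^r\le\hat\eta^r\le\eta^*. \tag{3}$$

We use two standard facts about envelopes. The second underlies the tightness of Lagrangian cuts in [22].

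**Lemma 1.** *Let $f$ be a function on a finite set $S$, and let $w\in S$.*

*(i) The value $\operatorname{co}(f)(w)$ is the minimum of $\mathbb E f(W)$ over random elements $W$ of $S$ with mean $w$. Some minimizer has affinely independent support.*

*(ii) Suppose that certain coordinates are binary on $S$. Then every such $W$ agrees with $w$ in these coordinates. If $g\le f$ and $g$ is affine whenever these coordinates are fixed, then $\operatorname{co}(f)(w)\ge g(w)$.*

The *threshold problem* for a hierarchy asks, given an instance, a level $r$, and a rational $\alpha$, whether the level-$r$ bound is at most $\alpha$. Our completeness statements refer to this problem.

**Theorem 1.** *The following hold for both hierarchies.*

*(i) The threshold problem is in PSPACE.*

*(ii) It is in NP if $T$ is bounded.*

*(iii) The bound is computable in polynomial time if $d$ and $r$ are bounded and $R$ is polynomially bounded.*

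### 2.2 Games against nature

The next example shows how an envelope produces a coin toss.

**Example 1.** *Consider a path of four nodes with a trivial root. Node 2 chooses $y\in\{-1,0,1\}$ and pays $|y|$. Node 3 only copies $y$. Node 4 pays $g_0$, $1$, or $g_1$ for $y=-1,0,1$, respectively, where $g_0,g_1\in[0,1]$. Then $\eta^*=1$. At level one, the envelope at node 3 interpolates between $g_0$ and $g_1$, so $\bar\eta^1=(g_0+g_1)/2$.*

We will combine many such tosses into a game against nature [17].

**Definition 2.** *A game has bits $b_1,\dots,b_N$, with $N\ge2$ even, and a loss $G_N(b_1,\dots,b_N)$. A player chooses the odd bits, and the even bits are fair coins. For $b\in\{0,1\}^{i-1}$, let*

$$G_{i-1}(b)=\begin{cases}\min\{G_i(b,0),G_i(b,1)\},& i\text{ odd},\\[2pt] \tfrac12\big(G_i(b,0)+G_i(b,1)\big),& i\text{ even}.\end{cases}$$

*The value of the game is $G_0$.*

*In a* subset-sum game, *the loss is $0$ if $\sum_{i=1}^N\gamma_ib_i=\gamma_0$ and $1$ otherwise. Here the $\gamma_i$ are non-negative integers with $\gamma_0\le\gamma_1+\dots+\gamma_N$.*

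*In a* clause game, *we are given $J\ge1$ clauses with at most three literals each, and the loss is the number of violated clauses.*

The following proposition restates known results [13, 19].

**Proposition 1.** *For subset-sum games, deciding whether $G_0=0$ is PSPACE-hard. For clause games, distinguishing $G_0=0$ from $G_0\ge1$ is PSPACE-hard.*

## 3 One scenario and one state variable

We simulate a subset-sum game by storing its partial sum in a scalar state $s$. The obstacle is that the state is convexified in every stage, which would erase the dependence of the game value on $s$. We protect this dependence by adding a multiple of $s^2$ to every cost-to-go function. The squares cancel between consecutive stages, so all costs remain linear.

The instance consists of *steps*. Each step takes an incoming state $s$ to an outgoing state $s'$ by one of at most five *moves*. Move $j$ is an arithmetic progression

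$$(s,s',\text{cost})=\alpha_j+k\beta_j,\qquad k=0,\dots,K_j,$$

with $\alpha_j,\beta_j\in\mathbb Z^3$. A step is represented by one node, with binary $z_j$, integer $k_j\ge0$, and

$$\sum_jz_j=1,\qquad k_j\le K_jz_j,\qquad(s,s',\text{cost})=\sum_j(\alpha_jz_j+\beta_jk_j). \tag{4}$$

Including $s'$ and the slack variables, this node has at most 16 variables.

Each step has an incoming weight $\lambda$ and an outgoing weight $\lambda'$. We specify the cost of a move as

$$\lambda s^2-\lambda'(s')^2+\text{surcharge}. \tag{5}$$

Let $\Gamma_i=\gamma_1+\dots+\gamma_i$, with $\Gamma_0=0$, and let $I(\Gamma)=\{-1,0,\dots,\Gamma\}$. In the table below, $k$ runs over the non-negative integers for which the incoming state is in range. The values $b=0,1$ give two different moves.

| Step | States | Weights | Moves (surcharge) |
|---|---|---|---|
| choose $i$ | $I(\Gamma_{i-1})\to I(\Gamma_i)$ | $9\to9$ | $k\to k+\gamma_ib$ (0) |
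| toss $i$ | $I(\Gamma_{i-1})\to I(3\Gamma_{i-1}+2)$ | $9\to1$ | $k\to3k+1$ (−1) |
| read $i$ | $I(3\Gamma_{i-1}+2)\to I(\Gamma_i)$ | $1\to9$ | $3k+2b\to k+\gamma_ib$ (0); $3k+1\to k$ (2) |
| test | $I(\Gamma_N)\to I(\Gamma_N)$ | $9\to9$ | $k\to k$ (1); $\gamma_0\to\gamma_0$ (0) |
| halve | $I(\Gamma)\to I(\lfloor\Gamma/2\rfloor)$ | $\lambda\to4\lambda$ | $2k+b\to k$ (0) |
| end | $I(0)\to I(0)$ | $\lambda\to0$ | $0\to0$ (0) |

Every step has two further moves. One is $-1\to-1$, with surcharge $0$. The other goes from $-1$ to any outgoing state $k\ge0$, with surcharge $\lambda'k^2$. For every move, the terms in $k^2$ cancel in (5), as required for (4).

For $i=1,\dots,N$, we use "choose $i$" if $i$ is odd, and "toss $i$" followed by "read $i$" if $i$ is even. We then test, halve until the state set is $I(0)$, and end.

The root chooses $s\in\{-1,0\}$ at cost $(9-2^{-N})s$, where $s=-1$ means declining to play. After the root and after every step, we insert $r$ nodes whose only variable is a copy of the state. Finally, we multiply all costs by $2^N$.

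**Theorem 2.** *Given $r\ge1$ and a subset-sum game, this construction takes time polynomial in $r$ and the size of the game. The instance has one scenario and $d\le16$, and only one variable of each node occurs in the constraints of the next. It satisfies $\eta^*=1$ and, for all $\rho\le r$,*

$$\bar\eta^\rho=\hat\eta^\rho=\begin{cases}0,&G_0=0,\\1,&G_0>0.\end{cases}$$

By Theorem 1 (iii), a superpolynomial range is necessary here unless P = PSPACE.

## 4 Variables with bounded range

With a single scenario, a long enough window detects a lottery such as that in Example 1. In Section 4.1 we use side branches to obtain coins that survive at every level. We then store the bits of the game in the current decision (Section 4.2) or retrieve them from the history (Section 4.3).

### 4.1 Coins that survive at every level

Fix a clause game. Our tree has a path, called the *spine*, from the root to a node called the *hub*. The branches leaving the spine are paths, which we extend to a common final stage by nodes with $X_n=\{0\}$. All scenarios are equally likely. We specify costs through the *charge* $p_nc_n^\top x_n$ of each node.

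Every spine node has a binary flag $\sigma_n$. The root is charged $\sigma_1$. Every other spine node has a binary variable $e_n$ with $\sigma_n=\sigma_{a(n)}+e_n$, and is charged $Je_n$. All further constraints of a spine node are imposed only if $\sigma_n=0$, using big-$M$ inequalities. Raising the flag thus ensures feasibility along the spine.

The bits appear on the spine in order, before the hub.

- For odd $i$, there is one node with a binary variable $b_i$.
- For even $i$, there is a *coin* of three consecutive nodes. The first has a variable $y\in\{-1,0,1\}$. The second has a copy $y'=y$. The third has a binary variable $b_i$ with $2b_i-1=y'$. The first node also has a child off the spine, with a binary variable $e\ge|y|$ and charge $Je$.

We call this structure the *frame*. A *completion* adds branches at the hub. It may also add spine nodes outside the coins, and uncharged variables and constraints on the spine that do not involve $y$ or $y'$. The added spine variables must have *default values* that depend only on the bits chosen so far and satisfy the added constraints.

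A history at a spine node is *regular* if all flags are zero and all added variables have their default values. At the first or second node of a coin, we also require that this coin has $y=0$.

**Lemma 2.** *Consider a completion and a level $r$. Assume that $r=T-1$, or that every spine node copies all earlier bits from its parent. Suppose that at the hub $n$,*

*(a) $p_n\bar Q_n^r\ge(1-\sigma_n)G_N(b)$ on all windows;*

*(b) $p_n\bar\varphi_n^{T-1}\le G_N(b)$ on regular histories;*

*(c) $Q_n=0$ when $\sigma_n=1$ and all added variables are zero.*

*Then $\eta^*=1$, and $\bar\eta^\rho=\hat\eta^\rho=\min\{1,G_0\}$ for all $r\le\rho\le T-1$.*

### 4.2 Unrestricted dimension

In the simplest completion, every spine node copies all earlier bits. The hub has one child, with a binary variable $z_j$ for each clause and charge $\sum_jz_j$. We require $z_j+\sigma$, plus the number of true literals of clause $j$, to be at least one, where $\sigma$ is the flag of the hub.

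**Theorem 3.** *From a clause game, one can construct in polynomial time an instance with $\eta^*=1$ and*

$$\bar\eta^r=\hat\eta^r=\min\{1,G_0\},\qquad r=1,\dots,T-1.$$

*The range and all entries of $T_n,W_n,h_n$ are bounded by an absolute constant. The cost coefficients are non-negative and polynomially bounded.*

### 4.3 Bounded dimension and full memory

With bounded dimension, the hub cannot hold the bits. They are still coordinates of the history, but a cost can only depend on the current decision. We therefore let the bits determine which lotteries over histories are possible.

Directly after the node containing $b_i$, we insert a *segment* for each occurrence of a literal of $b_i$ in a clause. A segment for clause $j$ consists of $j+j^2$ spine nodes, each of which copies $b_i$.

Every spine node $n$ has a set $E_n$ of labelled arcs on the five symbols $\mathsf s,*,0,1,2$. The root has only the loop $\mathsf s\to\mathsf s$. Every other spine node has loops at $\mathsf s,0,1,2$. Loops have label $0$. The $\ell$-th node of a segment for clause $j$ has two more arcs.

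- The *short arc* has label $-1$. It is $\mathsf s\to1$ if $\ell\le j$, and $\mathsf s\to2$ otherwise.
- The *long arc* has label $+1$. It is $\mathsf s\to*$ at the first node of the segment, $*\to0$ at the last, and $*\to*$ in between.

Long arcs are *open* if the literal of their segment is true. All other arcs are always open.

Node $n$ has a flow vector $f\in\{-1,0,1\}^{E_n}$. For $n\ne1$, it also has a variable $u\in\{-1,0,1\}$, and we require

$$(f,u)\in\{(0,0)\}\ \cup\ \big\{(\mathbf e_\alpha,\operatorname{label}(\alpha)),\ (-\mathbf e_\alpha,0):\ \alpha\in E_n\text{ open}\big\}. \tag{6}$$

For each symbol, the flow into it at $a(n)$ must equal the flow out of it at $n$. The default values of $f$ and $u$ are zero. The proof of Theorem 4 shows that (6) can be written with linear inequalities and no extra variables.

Let $\sigma$ and $f=(f_{\mathsf s},f_0,f_1,f_2)$ be the flag and flow at the hub. Put $\kappa_j=2(1+j+j^2)$ and

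$$\psi_j=(1-\sigma)\Big(1+\kappa_j\big[(j^2-1)f_0^+-2jf_1^++f_2^+\big]\Big). \tag{7}$$

The hub has $J+1$ branches.

- For each clause $j$, there is a branch whose first node copies $(\sigma,f)$ and whose second node is charged $\psi_j$. The second node makes this charge linear by using one binary indicator for each of the $2\cdot3^4$ values of $(\sigma,f)$.
- The last branch has a binary variable $e\ge\|f\|_\infty$ and charge $He$, where $H=J+2J^2\kappa_J$.

A lottery with mean $u=0$ that uses a segment for clause $j'$ must reach the symbols $0,1,2$ with positive flow in the proportions $1:j':j'^2$. The bracket in (7) then contributes a multiple of $(j'-j)^2-1$, which is negative only for $j'=j$. In this way the envelope singles out one clause.

**Lemma 3.** *Regard $\psi_j$ as a function on the histories at the hub. At every history with $\sigma=0$ and $f=0$, the value of $\operatorname{co}(\psi_j)$ is $0$ if its bits satisfy clause $j$, and $1$ otherwise.*

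**Theorem 4.** *From a clause game, one can construct in polynomial time an instance with $\eta^*=1$ and*

$$\bar\eta^{T-1}=\hat\eta^{T-1}=\min\{1,G_0\}.$$

*The dimension, the range, and all entries of $T_n,W_n,h_n$ are bounded by an absolute constant. The cost coefficients are polynomially bounded.*

When $d$ and $R$ are bounded, every $X_n$ has bounded size. Recursion (1) then solves the program in $O(|\mathcal N|)$ arithmetic operations, and every fixed level is computable in polynomial time. The hardness in Theorem 4 is thus due to memory alone.

Proposition 1 and Theorems 1–4 together give the classification.

**Corollary 1.** *For both hierarchies, the threshold problem is in P if $d$, $R$, and $r$ are all bounded. There is a constant $C$ such that it is PSPACE-complete if any two of them are at most $C$ and the third is unrestricted. In each of these three cases, it is PSPACE-hard to distinguish $\bar\eta^r=1$ from $\hat\eta^r=0$, even when $\eta^*=1$ is known.*

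Hence, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an integer programming oracle can decide whether a given level closes the gap. Nor can it estimate the bound with additive error below $1/2$. Unless $\mathrm{PSPACE}=\mathrm{NP}$, the bound is not the optimal value of any mixed-integer linear program that can be constructed in polynomial time.

**Remark 1.** *Remark 3 of [18] notes that the bounds may improve if unreachable points are removed from the sets $X_n$. The values in Theorems 2–4 do not change under this removal. In Theorem 2, the moves out of $-1$ make every state reachable at the copying nodes, and the proof uses only convexity at the other nodes. In Theorems 3 and 4, the lower bounds persist on smaller sets, and the upper bounds use only feasible histories.*

## 5 Iterating the scaled cut closure

For $T=2$, the limit of the scaled cut iteration gives the bound $\hat\eta^1=\eta^*$. We now consider the iterates themselves. Index the scenarios by $\omega$, and let $v_\omega$ be their value functions on $X=X_1$. For a convex polyhedral lower bound $\varphi$ of $Q_1$, the scaled cut closure of [20] is

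$$SCC(\varphi)(x)=\sup\ \frac{\mathbb E_\omega[\alpha_\omega-\beta_\omega^\top x]}{1+\mathbb E_\omega[\tau_\omega]},\qquad x\in\operatorname{conv}(X). \tag{8}$$

The supremum is over all coefficients with $\tau_\omega\ge0$ and $\alpha_\omega-\beta_\omega^\top z\le v_\omega(z)+\tau_\omega\varphi(z)$ for all $z\in X$ and all $\omega$.

Suppose that $c_1=0$ and that all second-stage variables and costs are non-negative. Start from $\varphi^0=0$, let $\varphi^{k+1}=SCC(\varphi^k)$, and let $K_k$ be the set of zeros of $\varphi^k$ in $\operatorname{conv}(X)$.

**Lemma 4.** *Let $Z_\omega=\{x\in X:v_\omega(x)=0\}$. Then $\varphi^k\ge0$ and*

$$K_{k+1}=\bigcap_\omega\operatorname{conv}(K_k\cap Z_\omega).$$

With two disjoint sets $Z_0$ and $Z_1$, a point of one set survives a round only if it is a convex combination of surviving points of the other. We place the positions of an alternating game on parallel paraboloids, so that these rounds carry out backward induction.

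**Theorem 5.** *In this setting, deciding whether $\min_{x\in X}\varphi^k(x)>0$ is PSPACE-complete if $k$ is given in unary, and EXPTIME-complete if $k$ is given in binary. Both hardness results hold with two equally likely scenarios and $\eta^*=1$, with the dimension and range unrestricted.*

By the time hierarchy theorem, the binary version is unconditionally not solvable in polynomial time. The same question for the limit asks whether $\eta^*>0$, and is in coNP.

## 6 Conclusion and discussion

We have classified the complexity of the two hierarchies of [18] for bounded integer variables. Bounding the dimension, the range, and the memory makes them tractable. Bounding only two of these leaves them PSPACE-complete, although the program itself is in NP.

These are worst-case results about the full strength of each family of cuts. They do not limit the usefulness of generating some of the cuts. They also do not apply to stronger bounds obtained by other means, such as $\eta^*$ itself. They do show that, unless NP = PSPACE, no efficiently verifiable certificate characterizes the instances on which a given level is tight.

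Two questions remain open. Our PSPACE upper bound enumerates integer points, and we do not know whether it extends to continuous variables. We also do not know whether Theorem 5 holds in bounded dimension.

## Appendix

**Proof of Lemma 1.** The minimization in (i) is a linear program in the probabilities. Its dual maximizes the value at $w$ of an affine minorant of $f$, and a basic optimal solution has affinely independent support. For (ii), a binary random variable with mean $0$ or $1$ is constant. Hence $\mathbb Ef(W)\ge\mathbb Eg(W)=g(w)$. □

**Proof of Theorem 1.** By Lemma 1, each envelope in (2) is a minimum over lists of at most $dr+1$ affinely independent windows whose convex hull contains the given window. A list has polynomial encoding length. We can check its validity and compute its barycentric weights in polynomial time. Unfolding (2) therefore writes the bound as an expression in $+$, $\times$, and $\min$, with rational constants of polynomial length.

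To prove (i), replace every minimum by a balanced binary tree indexed by all bit strings of a suitable polynomial length. A string that does not encode a valid list or decision is treated as the first one that does. The resulting expression has binary operations and polynomial depth. Given the path from its output to a gate, the operation or constant at that gate can be found in polynomial space.

Represent the value of each gate by a numerator and a positive denominator, without cancellation. Their lengths at most double, up to an additive constant, from one level to the next. They are thus at most exponential in a polynomial of the input size. Integers can be added, multiplied, and compared in space logarithmic in their length. Any bit at a gate can therefore be computed in polynomial space, with recursive calls for the bits at its two inputs. The recursion has polynomial depth, which proves (i).

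For (ii), guess one option at every minimum encountered in the unfolding. If $T$ is bounded, the remaining expression has polynomial size. All weights are non-negative, so its value is at least the bound, with equality for some guess.

For (iii), there are polynomially many windows, lists, and decisions, so (2) can be tabulated with polynomially many operations. It remains to bound the length of the numbers. By Cramer's rule, the denominator of every barycentric weight is at most $\Delta=(dr+1)!\,(R+1)^{dr+1}$, which is polynomially bounded. Let $D$ be a common denominator of all cost coefficients and all $q_{nm}$. By backward induction, the values at stage $t$ are integer multiples of $D^{-1}(D\cdot\Delta!)^{-(T-t)}$. Their absolute values are at most $T\max_{n,x_n}|c_n^\top x_n|$. They therefore have polynomial length. □

**Proof of Proposition 1.** Lemma 2 of [13] states that the following problem is PSPACE-complete. Two players alternately select one number from given pairs of non-negative integers, and we ask whether the existential player can force a given total. Subtract the smaller number of each pair from that pair and from the target, and add pairs $\{0,0\}$ to obtain the order of Definition 2. A target outside the possible range gives a trivial no-instance. The existential player wins exactly when the loss can be made zero for all coin outcomes, that is, when $G_0=0$.

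Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$; see [19] and [1, Chapter 8]. Take the prover's message bits as the player's bits and the verifier's random bits as coins. At the end, let the player supply the gate values of the verifier's circuit. Insert dummy bits to obtain alternation. Write clauses of size at most three stating that all gates are correct and that the circuit accepts, and include each clause twice. A yes-instance gives $G_0=0$. In a no-instance, every strategy violates at least two clauses with probability at least $1/2$, so $G_0\ge1$. □

**Proof of Theorem 2.** There are $O(N+\log(\Gamma_N+1))$ steps, and all numbers have polynomial length. Every incoming state admits a move, so recourse is relatively complete. The two recursions in (2) coincide on a path. We work with the costs before multiplication by $2^N$.

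*Reduction to one dimension.* Number the steps $1,\dots,L$. Define $f_L=0$ and

$$f_{t-1}=\operatorname{co}\Big(s\mapsto\min\{\text{cost}+f_t(s'):\ s\to s'\text{ in step }t\}\Big),$$

where the envelope is taken over the incoming states of step $t$. Let block $t$ consist of the node of step $t$, or the root if $t=0$, and the following $r$ copying nodes.

We claim that $\bar Q_n^\rho=f_t(s)$ at every node $n$ of block $t$, where $s$ is the state at $n$. Argue backward along the path. At the last node of a block, the windows are exactly the vectors $(s,\dots,s)$, because $\rho\le r$. There, (2) is the recursion above. At any other node, the child only copies the state. The function to be convexified is then $f_t(s)$, which is already convex in the window. This proves the claim.

*The functions $f_t$.* Let $g_N(s)$ be $0$ for $s=\gamma_0$ and $1$ otherwise. For $0\le s\le\Gamma_{i-1}$, let $g_{i-1}(s)$ be the minimum of $g_i(s)$ and $g_i(s+\gamma_i)$ if $i$ is odd, and their average if $i$ is even. Then $0\le g_i\le1$ and $g_0(0)=G_0$.

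Write $f_t(s)=\lambda_ts^2+\epsilon_t(s)$, where $\lambda_t$ is the weight after step $t$ and $\lambda_0=9$. We call $\epsilon_t$ the residual. By (5), the residual before convexification is

$$\min\{\text{surcharge}+\epsilon_t(s'):\ s\to s'\text{ in step }t\}. \tag{9}$$

We use the following observation. If $\lambda\ge1$ and $\epsilon\ge0$, then the second difference of $\lambda s^2+\epsilon(s)$ at an interior point $s$ is at least $2-2\epsilon(s)$. It is thus non-negative wherever $\epsilon(s)\le1$. In particular, a residual with values in $[0,1]$ is not changed by convexification.

We now go backward through the steps. All residuals will be non-negative and zero at $-1$, so (9) is always zero at $-1$. It remains to consider $s\ge0$.

For the end step and the halving steps, (9) is zero. For the test step, it is $g_N$. If the residual after "choose $i$" is $g_i$, then (9) is $g_{i-1}$. In these cases convexification changes nothing.

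If the residual after "read $i$" is $g_i$, then (9) takes the values

$$g_i(k),\qquad 2+g_i(k),\qquad g_i(k+\gamma_i)$$

at $3k$, $3k+1$, and $3k+2$, and the incoming weight is $1$. Lower the middle value to $1+g_{i-1}(k)$. The value of $s^2+\epsilon(s)$ at $3k+1$ is then the average of its values at $3k$ and $3k+2$. Its second difference is zero at $3k+1$ and, by the observation, non-negative at every other interior point.

The resulting function is a convex minorant. No convex minorant can exceed it, since it agrees with the original function except at midpoints, where it interpolates. It is therefore the envelope. For the preceding step "toss $i$", expression (9) equals $-1+1+g_{i-1}(k)=g_{i-1}(k)$, which convexification does not change.

We conclude that $f_0(0)=G_0$ and $f_0(-1)=9$. Adding the cost of the root gives the bound $\min\{G_0,2^{-N}\}$.

*The optimal value.* A solution starting at $-1$ costs at least $-(9-2^{-N})+f_0(-1)=2^{-N}$, and staying at $-1$ attains this cost. A solution starting at $0$ never visits $-1$. The squares in (5) telescope, so its cost is the sum of its surcharges. Each toss and subsequent read contribute $-1+2=1$, and the other surcharges are non-negative. Its cost is therefore at least $N/2\ge1$. Hence the optimal value is $2^{-N}$.

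Since $G_0$ is a non-negative integer multiple of $2^{-N}$, multiplying the costs by $2^N$ gives the result. □

**Proof of Lemma 2.** *The optimal value.* Set every flag to one and all other spine variables to zero. By (c), this gives cost $1$. Conversely, all charges outside the branches of the hub are non-negative. By (a) and (3), so is the cost-to-go of the hub. If $\sigma_1=1$, the root is charged $1$. If $\sigma_1=0$, then either the first coin has $y\ne0$, or the flag is raised by the third node of that coin. Either event is charged $J\ge1$. Thus $\eta^*=1$.

For a spine node $n$ at which the bits $b=(b_1,\dots,b_i)$ have been chosen, let $V_n=G_i(b)$. The exception is the second node of a coin, where we let

$$V_n=\frac{1-y'}2\,G_{i+1}(b,0)+\frac{1+y'}2\,G_{i+1}(b,1).$$

If the bits are copied, $b$ refers to the copies at $n$. By assumption, $V_n$ is a function of the window, and $0\le V_n\le J$. Multiplying (2) by $p_n$ removes the factors $q_{nm}$ and replaces costs by charges.

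*Lower bound.* We show by backward induction that $p_n\bar Q_n^r\ge(1-\sigma_n)V_n$ on all windows. At the hub, this is (a). Let $m$ be the spine child of $n$, and put $F=p_mB_m\bar Q_m^r$. By induction, $F\ge0$. If $\sigma_n=0$, a decision at $m$ either raises the flag and contributes at least $J$, or has $\sigma_m=0$ and contributes at least $V_m$.

Suppose that $n$ is not the first node of a coin. Then every extension with $\sigma_m=0$ has $V_m\ge V_n$. For a player's bit, this follows from Definition 2. For the third node of a coin, it follows from $2b_{i+1}-1=y'$. In the remaining cases $V_m=V_n$. Hence $F\ge(1-\sigma_n)V_n$, and Lemma 1 (ii) gives the same inequality for $\operatorname{co}(F)$.

If $n$ is the first node of a coin, then $\sigma_m=0$ implies $y'=y$. Hence

$$F\ge(1-\sigma_n)(V_n+\delta y),\qquad\text{where}\quad\delta=\tfrac12\big(G_{i+1}(b,1)-G_{i+1}(b,0)\big).$$

The right-hand side is affine once the flag and bits are fixed, so it is also a lower bound for $\operatorname{co}(F)$. The child off the spine adds the convex function $J|y|$. Since $|\delta|\le J/2$, the induction is complete. At the root we obtain $\bar\eta^r\ge\min\{1,G_0\}$.

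*Upper bound.* We show that $p_n\bar\varphi_n^{T-1}\le V_n$ on regular histories. At the hub, this is (b). Suppose that $n$ is not the second node of a coin. Then a regular history has a regular extension to $m$ with $V_m=V_n$, and no child needs to be charged. The inequality follows because an envelope is at most the function itself.

At the second node of a coin, a regular history is the midpoint of the two feasible histories obtained by setting $y=y'=\pm1$. These extend at no charge to regular histories with $b_{i+1}=1$ and $b_{i+1}=0$. By Lemma 1 (i) and induction,

$$p_n\bar\varphi_n^{T-1}\le\tfrac12\big(G_{i+1}(b,0)+G_{i+1}(b,1)\big)=V_n.$$

At the root we obtain $\hat\eta^{T-1}\le G_0$. Also $\hat\eta^{T-1}\le\eta^*=1$. Monotonicity in the level and (3) finish the proof. □

**Proof of Theorem 3.** In the completion of Section 4.2, the minimum charge of the child of the hub is $(1-\sigma)G_N(b)$. This depends on binary coordinates only, so convexification does not change it, by Lemma 1 (ii). Conditions (a)–(c) of Lemma 2 therefore hold with $r=1$.

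Every constraint involves a bounded number of variables with values in $\{-1,0,1\}$. The big-$M$ coefficients and slack ranges are thus bounded. There are $N/2+1$ scenarios, so every cost coefficient is at most $J(N/2+1)$. □

**Proof of Lemma 3.** In a history with $\sigma=0$ at the hub, all flags are zero and all constraints are in force. By (6) and flow conservation, either all flows are zero, or they form a walk from $\mathsf s$ carrying flow $+1$ throughout or $-1$ throughout. There are three kinds of walks:

- the walk stays at $\mathsf s$;
- it takes one short arc and then stays at $1$ or $2$;
- it takes all long arcs of one segment and then stays at $0$.

Let $w$ be a history with $\sigma=0$ and $f=0$. All its flows and all its variables $u$ are zero. Let $W$ be a random history with mean $w$. By Lemma 1 (ii), it has the same flags and bits as $w$.

For a segment $A$, let $j_A$ be the index of its clause. Let $\pi_A$ be the probability that $W$ has positive flow on the long arcs of $A$. At each node of $A$, the equation $\mathbb Eu=0$ shows that the short arc also has positive flow with probability $\pi_A$. The segment has $j_A$ short arcs into $1$ and $j_A^2$ short arcs into $2$. At the hub we thus have

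$$\mathbb Ef_0^+=\sum_A\pi_A,\qquad\mathbb Ef_1^+=\sum_Aj_A\pi_A,\qquad\mathbb Ef_2^+=\sum_Aj_A^2\pi_A. \tag{10}$$

Substituting in (7) gives

$$\mathbb E\psi_j(W)=1+\kappa_j\sum_A\pi_A\big((j_A-j)^2-1\big)\ \ge\ 1-\kappa_j\sum_{A:\,j_A=j}\pi_A. \tag{11}$$

Suppose that clause $j$ is violated. Then the long arcs of all its segments are closed, so $\mathbb E\psi_j(W)\ge1$. Since $\psi_j(w)=1$, the envelope equals $1$.

Suppose that clause $j$ is satisfied. The flow at the root has mean zero, so it is positive with probability at most $1/2$. Adding the equations in (10) yields $\sum_A(1+j_A+j_A^2)\pi_A\le1/2$. By (11), $\mathbb E\psi_j(W)\ge0$.

To attain zero, take a segment $A$ of clause $j$ whose literal is true. It gives $1+j+j^2$ walks: one along its long arcs, and one through each short arc. Choose one of them uniformly, and give it a uniformly random sign. Set the variables $u$ according to (6), and keep the other variables of $w$.

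All flows have mean zero. At each node of $A$, exactly one of the $\kappa_j$ outcomes has $u=1$ and exactly one has $u=-1$. Elsewhere $u=0$. This random history therefore has mean $w$. It has $\pi_A=1/\kappa_j$ and uses no other segment, so (11) gives $\mathbb E\psi_j(W)=0$. □

**Proof of Theorem 4.** We first show that (6) is a linear condition on the integer variables. Let $Y$ be the set of allowed triples $(b,f,u)$, where $b$ is the local copy of the bit and is omitted outside segments. We claim that every integer point of $\operatorname{conv}(Y)$ lies in $Y$.

Such a point is a convex combination of points of $Y$ with the same $b$, and it has $\|f\|_1\le1$. If $f=\pm\mathbf e_\alpha$, then $f$ is a vertex of the $\ell_1$ unit ball. All points in the combination then have this $f$, and hence the same $u$. If $f=0$, the points with positive flow have total weight at most $1/2$. Thus $|u|\le1/2$, and $u=0$. This proves the claim.

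We can therefore impose (6) by the inequalities describing $\operatorname{conv}(Y)$. Only finitely many sets $Y$ occur over all instances, and hence only finitely many types of nodes. The dimension, range, and constraint data are thus bounded. The tree has polynomial size, there are $N/2+J+1$ scenarios, and all charge coefficients are $O(J^4)$.

It remains to verify the conditions of Lemma 2 with $r=T-1$. The first node of a clause branch only copies coordinates of the hub, so its histories correspond affinely to those at the hub $n$. Both recursions in (2) therefore give

$$p_n\bar Q_n^{T-1}=p_n\bar\varphi_n^{T-1}=H\|f\|_\infty+\sum_{j=1}^J\operatorname{co}(\psi_j). \tag{12}$$

For the second recursion, we use that the right-hand side is already convex. There are three cases.

- If $\sigma=1$, every $\operatorname{co}(\psi_j)$ is zero by Lemma 1 (ii), so (12) is non-negative.
- If $\sigma=0$ and $f\ne0$, we use that $\psi_j\ge-2J\kappa_J$ everywhere. Then (12) is at least $H-2J^2\kappa_J=J\ge G_N(b)$.
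- If $\sigma=0$ and $f=0$, then (12) equals $G_N(b)$ by Lemma 3.

This proves (a) and (b). Condition (c) is immediate from (7). □

**Proof of Lemma 4.** Assume that $\varphi^k\ge0$. Zero coefficients are feasible in (8), so $\varphi^{k+1}\ge0$. Every feasible function $\alpha_\omega-\beta_\omega^\top z$ is non-positive on $K_k\cap Z_\omega$, and hence on its convex hull. Thus $\varphi^{k+1}$ vanishes on the stated intersection.

Conversely, suppose that $x\notin\operatorname{conv}(K_k\cap Z_\omega)$ for some $\omega$. Take an affine function $\ell$ that is positive at $x$ and non-positive on $K_k\cap Z_\omega$. At the finitely many other points of $X$, the function $v_\omega+\varphi^k$ is positive. Hence $\varepsilon\ell\le v_\omega+\varphi^k$ on $X$ for some $\varepsilon>0$. Use $\varepsilon\ell$ and $\tau_\omega=1$ for this scenario, and zero coefficients for the others. The resulting cut is positive at $x$. □

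**Proof of Theorem 5.** *Upper bounds.* By Lemma 4, a point $x\in X$ lies in $K_{j+1}$ if and only if, for every $\omega$, it is a convex combination of at most $d+1$ points of $K_j\cap Z_\omega$. Membership in $Z_\omega$ can be tested by enumeration in polynomial space. For unary $k$, recursive enumeration of these lists uses polynomial space. For binary $k$, we can tabulate $K_j\cap X$ for $j=0,\dots,k$ in exponential time.

*An alternating game.* Let $\Psi:\{0,1\}^{p+2}\to\{0,1\}^p$ be a Boolean circuit, and let $L\ge1$. Start from the configuration $\xi=0$. In each of $L$ rounds, the first player chooses a bit $\alpha$, the second chooses a bit $\beta$, and $\xi$ becomes $\Psi(\xi,\alpha,\beta)$. The first player wins if the first bit of the final configuration is $1$.

Alternating polynomial time equals PSPACE, and alternating polynomial space equals EXPTIME [6]. Let $\Psi$ be the transition map of an alternating machine with binary branching and absorbing halting configurations, and let $L$ bound its running time. Encode the initial configuration by $0$ and mark acceptance by the first bit. It follows that deciding the winner is PSPACE-hard for unary $L$ and EXPTIME-hard for binary $L$.

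*A game on a lattice.* We translate this game into one with positions $(z,t)\in\mathbb Z^D\times\{0,\dots,k\}$. From $(z,t)$, the first player selects an axis $i$, the second selects a sign, and play moves to $(z\pm\mathbf e_i,t+1)$. We will declare certain positions legal. A position is *winning* if it is legal and either $t=k$ or both successors along some axis are winning.

We use $2p+1$ registers and one extra coordinate $z_0$. A register has two coordinates $(z_i,z_i')$, and its content is $z_i\bmod2$. One register holds $\alpha$, and the others form two banks of size $p$. A round consists of $2p+3$ steps, assigned in order to:

1. the register for $\alpha$;
2. the coordinate $z_0$;
3. each register of the second bank;
4. the coordinate $z_0$;
5. each register of the first bank.

Put $k=L(2p+3)$. A position $(z,t)$ is *legal* if $\|z\|_1\le t$ and the following conditions hold.

- For each register, $z_i+z_i'$ has the parity of the number of steps assigned to it up to time $t$. The same holds for $z_0$.
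- If step $t$ completes the second bank, this bank contains $\Psi(\xi,\alpha,\beta)$. Here $\xi$ is the content of the first bank, and $\beta$ is defined by $z_0\equiv1+2\beta\pmod4$.
- If step $t$ completes the first bank, the two banks agree.
- If $t=k$, the first bit of the first bank is $1$.

The parity conditions force the first player to select an axis of the assigned register, or $z_0$ when it is assigned. In a register, the choice of axis lets this player keep or flip the content, whatever the sign. The second player determines $\beta$ and has no other influence on the contents. Hence $(0,0)$ is winning if and only if the first player wins the circuit game. Legality is decidable in polynomial time, and the coordinates of $z$ sum to $t$ modulo $2$ at every legal position.

*The instance.* Identify $(z,t)$ with the point $(z,\|z\|_2^2-t)$ of

$$X=\{-k,\dots,k\}^D\times\{-k,\dots,k^2\}.$$

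For $\omega\in\{0,1\}$, let $Z_\omega$ consist of the legal positions with $t\equiv\omega\pmod 2$. Let $v_\omega$ be $0$ on $Z_\omega$ and $2$ elsewhere on $X$. This is the value function of an integer program of polynomial size. Binary variables encode $x$ and the gates of a circuit testing $x\notin Z_\omega$, and the output gate has cost $2$. The sets $Z_0$ and $Z_1$ are disjoint and $0\in Z_0$, so $\eta^*=1$.

*Claim.* For $j=0,\dots,k$, every legal position in $K_j$ has $t\le k-j$. A legal position with $t=k-j$ lies in $K_j$ if and only if it is winning.

The claim holds for $j=0$. Assume it for some $j<k$, and let $(z,t)\in K_{j+1}$ be legal. By Lemma 4, its point is the mean of a random legal position $(z',t')\in K_j$ of the opposite parity. Thus $\mathbb Ez'=z$ and $\mathbb E[\|z'\|_2^2-t']=\|z\|_2^2-t$. The parity implies $z'\ne z$, so

$$k-j\ \ge\ \mathbb Et'\ =\ t+\mathbb E\|z'-z\|_2^2\ \ge\ t+1.$$

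Hence $t\le k-j-1$. If equality holds, then every position in the support has $t'=k-j$ and $z'=z\pm\mathbf e_i$ for some $i$. These positions are winning by induction. Since $\mathbb Ez'=z$, both signs occur for some axis, so $(z,t)$ is winning.

Conversely, let $(z,t)$ be winning with $t=k-j-1$. Its two successors along a winning axis lie in $K_j$ and have the opposite parity. Its point is their midpoint, because the average of $\|z\pm\mathbf e_i\|_2^2$ is $\|z\|_2^2+1$. Since $K_j$ is convex, the point also lies in $K_j$. It therefore belongs to both convex hulls in Lemma 4, and hence to $K_{j+1}$. This proves the claim.

For $j=k-1$, the claim gives $K_{k-1}\cap Z_0\subseteq\{0\}$, so $K_k\subseteq\{0\}$. For $j=k$, it shows that $0\in K_k$ exactly when $(0,0)$ is winning. Thus $\min_X\varphi^k>0$ if and only if the first player loses. Both complexity classes are closed under complement, which completes the proof. □

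## References

[1] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.

[2] R. J. Aumann and S. Hart, *Bi-convexity and bi-martingales*, Israel Journal of Mathematics, 54 (1986), pp. 159–180.

[3] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, *On the complexity of value iteration*, in Proceedings of ICALP, 2019. arXiv:1807.04920.

[4] A. Bansal and S. Küçükyavuz, *Normalization of ReLU dual for cut generation in stochastic mixed-integer programs*, arXiv:2602.05974, 2026.

[5] C. C. Carøe and R. Schultz, *Dual decomposition in stochastic integer programming*, Operations Research Letters, 24 (1999), pp. 37–45.

[6] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, *Alternation*, Journal of the ACM, 28 (1981), pp. 114–133.

[7] R. Chen and J. Luedtke, *On generating Lagrangian cuts for two-stage stochastic integer programs*, INFORMS Journal on Computing, 34 (2022), pp. 2332–2349.

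[8] H. Deng and W. Xie, *On the ReLU Lagrangian cuts for stochastic mixed integer programming*, arXiv:2411.01229, 2024.

[9] T. Dokka, A. N. Letchford, and M. H. Mansoor, *On the complexity of surrogate and group relaxation for integer linear programs*, Operations Research Letters, 49 (2021), pp. 530–534.

[10] M. Dyer and L. Stougie, *Computational complexity of stochastic programming problems*, Mathematical Programming, 106 (2006), pp. 423–432.

[11] H. Edelsbrunner and R. Seidel, *Voronoi diagrams and arrangements*, Discrete & Computational Geometry, 1 (1986), pp. 25–44.

[12] F. Eisenbrand, *On the membership problem for the elementary closure of a polyhedron*, Combinatorica, 19 (1999), pp. 297–300.

[13] J. Fearnley and M. Jurdziński, *Reachability in two-clock timed automata is PSPACE-complete*, arXiv:1302.3109, 2013.

[14] J. Fearnley and R. Savani, *The complexity of the simplex method*, in Proceedings of STOC, 2015.

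[15] C. Grüne, B. Johannes, J. B. Orlin, and L. Wulf, *Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP*, arXiv:2602.12350, 2026.

[16] P. L. Hammer and A. A. Rubin, *Some remarks on quadratic programming with 0-1 variables*, Revue Française d'Informatique et de Recherche Opérationnelle, 4 (1970), pp. 67–79.

[17] C. H. Papadimitriou, *Games against nature*, Journal of Computer and System Sciences, 31 (1985), pp. 288–301.

[18] W. Romeijnders and N. van der Laan, *Benders decomposition with scaled cuts for multistage stochastic mixed-integer programs*, preprint, Optimization Online, 2024.

[19] A. Shamir, *IP = PSPACE*, Journal of the ACM, 39 (1992), pp. 869–877.

[20] N. van der Laan and W. Romeijnders, *A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models*, Operations Research, 2024. https://doi.org/10.1287/opre.2021.2223.

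[21] S. Zhang and X. A. Sun, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Mathematical Programming, 196 (2022), pp. 935–985.

[22] J. Zou, S. Ahmed, and X. A. Sun, *Stochastic dual dynamic integer programming*, Mathematical Programming, 175 (2019), pp. 461–502.
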